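# The Price of Containing the True Kernel in DRO-Based Offline Reinforcement Learning: Matching Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) for offline reinforcement learning usually plans against an uncertainty set that contains the true transition kernel with high probability. With such a set, Wang, Xiong and Zou (2024) obtained sample complexity $\tilde{\mathcal O}(S^2CH^4\epsilon^{-2})$. Here $S$ is the number of states, $H=(1-\gamma)^{-1}$, and $C$ is the single-policy clipped concentrability coefficient. By giving up containment, they asymptotically reached the minimax order $SCH^3\epsilon^{-2}$.

We determine how much of this gap containment forces. For sets built without looking at the reward, of any shape and not necessarily rectangular, the best sample complexity exceeds the minimax order by the factor $S\min\{1,C\}$. For sets built row by row, which may use the reward, the factor is $S\min\{1,HC\}$ for small $\epsilon$. In particular, a fourth power of the horizon is unavoidable for row-by-row sets when $C\le 1/H$. New uncertainty sets match both lower bounds up to logarithms, with no burn-in cost. When $C\ge1$ and the logarithmic terms are at most $S$, the answer for both classes is $\Theta(S^2CH^3\epsilon^{-2})$ up to universal constants.

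## 1 Introduction

Offline reinforcement learning (RL) selects a policy from a fixed dataset, which may say little about large parts of the environment. The DRO approach builds a set of plausible transition kernels and maximizes the worst-case value over it. If the set contains the true kernel, the robust value is a lower bound on the true value for every policy and every reward at once. We call this property *containment*, to keep it apart from coverage of the state space by the data.

Wang, Xiong and Zou (2024) analyze two uncertainty sets. Their total variation ball has containment, and its sample complexity bound exceeds the minimax order by a factor $SH$. Their smaller chi-square ball need not contain the true kernel, and it is minimax optimal after a burn-in. They attribute the gap to containment.

Two upper bounds cannot establish this explanation. A confidence set of another shape might do better. Moreover, a large set need not produce a bad policy, since it could lower the values of all competing policies equally. We therefore ask for the best sample complexity that DRO can achieve while keeping containment.

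### 1.1 Main Contributions

The answer depends on the information used to build the set. A *reward-oblivious* rule may use all transitions but not the reward. A *local* rule builds one set per state-action pair and may use the reward, but it does not see the next states recorded at other pairs. Both sets of Wang, Xiong and Zou belong to both classes. Write $N_0=SCH^3/\epsilon^2$ for the minimax order.

**Lower Bounds for Sets of Arbitrary Shape.** With containment, reward-oblivious rules need $\Omega(N_0\,S\min\{1,C\})$ samples, even if their sets are non-convex and non-rectangular. Local rules need $\Omega(N_0\,S\min\{1,HC\})$ samples for small $\epsilon$. Below these thresholds, containment and $\epsilon$-optimality hold together with exponentially small probability.

**Matching Uncertainty Sets.** We construct a local set and a reward-oblivious set that attain these bounds. The local set improves the $S^2CH^4/\epsilon^2$ guarantee by at least a factor $H$. Containment can force either factor in the gap $SH$, but never costs more than order $S$. For local rules it costs $S$ when $C\ge1/H$, and it costs $H$ when $SC$ is a large constant and $H\le S$. In the latter regime a reward-oblivious set loses only logarithms.

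### 1.2 Related Works

**Offline RL under partial coverage.** Rashidinejad et al. (2021) and Li et al. (2024) established the minimax order $N_0$, which reward penalization attains. Their lower bounds apply to all algorithms and so cannot detect a cost of containment.

**DRO with confidence sets.** Uehara and Sun (2022) use a non-rectangular set. Z. Wang et al. (2024) give variance-dependent bounds for likelihood sets, with a complexity term of order $S^2A$ in the tabular case. Panaganti et al. (2023) obtain $\tilde{\mathcal O}(S^2CH^4/\epsilon^2)$ for four local sets, and suggest that a variance-based analysis could narrow the gap to $N_0$. Theorems 2 and 3 show that, for local confidence sets, the factor $H$ can be removed and the factor $S$ cannot.

**Conservatism of confidence regions.** Gupta (2019) shows, in a Bayesian asymptotic framework, that common confidence-region sets are larger than necessary by the square root of the dimension. Lam (2019) and Petrik and Russel (2019) obtain guarantees from sets that are not confidence regions. These works concern the size of a set or the tightness of a value bound. We bound the suboptimality of the selected policy.

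**Techniques.** Our hard instances use the paired perturbation of Paninski (2008) and resemble those of Jin et al. (2020) for reward-free exploration. That problem demands accuracy for all rewards simultaneously, whereas we demand it for one fixed reward. Our upper bounds draw on:

- entrywise confidence sets (Bourel et al., 2020);
- a mean-to-variance inequality (K. Wang et al., 2024);
- reference value functions (Xie et al., 2021);
- leave-one-out and self-bounding arguments (Agarwal et al., 2020; Li et al., 2024).

## 2 Preliminaries

### 2.1 Markov Decision Process (MDP)

An MDP has a set $\mathcal S$ of $S$ states, $A\ge2$ actions, a kernel $P=(P^a_s)$, and a deterministic reward $r(s,a)\in[0,1]$. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. For an initial distribution $\rho$, let $V^\pi_P(\rho)$ be the discounted value of $\pi$ and $d^\pi$ its normalized discounted occupancy.

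### 2.2 Robust Markov Decision Process

For a nonempty set $\hat{\mathcal P}$ of kernels, put $J(\pi)=\inf_{Q\in\hat{\mathcal P}}V^\pi_Q(\rho)$. A policy $\pi$, possibly randomized and history dependent, is an *$\eta$-solution* if $J(\pi)\ge J(\pi')-\eta$ for every deterministic stationary $\pi'$.

The set is *rectangular* if it is a product of nonempty compact sets $\hat{\mathcal P}^a_s\subseteq\Delta(\mathcal S)$. In that case
$$\hat V(s)=\max_a\Big\{r(s,a)+\gamma\min_{q\in\hat{\mathcal P}^a_s}q\hat V\Big\}\tag{1}$$
has a unique solution $\hat V\in[0,H]^S$. Its greedy policy has robust value $\rho\hat V$ (Iyengar, 2005).

### 2.3 Offline Reinforcement Learning

The data are $N\ge1$ independent triples with $(s_i,a_i)\sim\mu$ and $s_i'\sim P^{a_i}_{s_i}$. Let $N(s,a)$ be the counts and $\hat P$ the empirical kernel. As in Li et al. (2024), the planner knows $r$.

For a deterministic stationary comparator $\pi^*$, the clipped and unclipped coefficients are
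$$C^{\pi^*}=\max_{s,a}\frac{\min\{d^{\pi^*}(s,a),1/S\}}{\mu(s,a)},\qquad \tilde C^{\pi^*}=\max_{s,a}\frac{d^{\pi^*}(s,a)}{\mu(s,a)},$$
with $0/0=0$. They satisfy $1/S\le C^{\pi^*}\le\tilde C^{\pi^*}$. The *gap* of $\pi$ is $V^{\pi^*}_P(\rho)-V^\pi_P(\rho)$.

**Definition 1.** A *rule* measurably maps the data, $r$, $\rho$, $\mu$ and a random seed to a nonempty set $\hat{\mathcal P}$. It may know all numerical parameters.

- It is *reward-oblivious* if it does not use $r$.
- It is *local* if $\hat{\mathcal P}$ is rectangular and each $\hat{\mathcal P}^a_s$ uses no $s_i'$ with $(s_i,a_i)\ne(s,a)$.

## 3 The Price of Containment

For a bound $C$ on the concentrability coefficient, define
$$\Phi(u)=\sqrt{\frac{u\,S^2CH^3}{N}},\qquad \kappa=\min\{1,HC\}.$$
We show that the optimal gaps for the two classes are, up to logarithms,
$$\mathcal E_{\rm obl}=\min\big\{H,\ \Phi(\min\{1,C\})\big\},\qquad \mathcal E_{\rm loc}=\max\big\{\mathcal E_{\rm obl},\ \min\{\kappa H,\Phi(\kappa)\}\big\}.$$

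### 3.1 Lower Bounds

Let $\mathcal G_\epsilon$ be the event that $P\in\hat{\mathcal P}$ and some $\epsilon$-solution has gap at most $\epsilon$. Bounding its probability covers every tie-breaking rule and also approximate planning. In this subsection $c>0$ is a universal constant.

**Theorem 1.** *Let $\min\{S,SC\}\ge24$. Take any reward-oblivious rule and $\epsilon=c\,\mathcal E_{\rm obl}$, or any local rule and $\epsilon=c\,\mathcal E_{\rm loc}$. There is an instance with an optimal policy $\pi^*$ satisfying $C^{\pi^*}\le C$ on which*
$$\mathbb P(\mathcal G_\epsilon)\le 3\exp(-c\min\{S,SC\}).$$

For rectangular sets, the factor $S$ persists under the stronger unclipped assumption.

**Theorem 2.** *Let $S\ge24$, $C\ge16$ and $\epsilon=c\min\{H,\Phi(1)\}$. Take any rule that is local, or reward-oblivious and rectangular. There is an instance with an optimal policy satisfying $\tilde C^{\pi^*}\le C$ on which $\mathbb P(\mathcal G_\epsilon)\le Se^{-cS}$.*

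The instances offer a safe action and a slightly better risky action. Always playing safe earns at least $H/2$ under every kernel, so no uncertainty set can push its value lower. The risky action leads to many successors, and the rule cannot see which of them are valuable. Containment forces the set to include many perturbations of the risky row. By isoperimetry, one of these makes the risky action look worse than the safe one.

The two classes differ in how the successors' values are hidden. To hide them in the reward, the comparator must stay at a successor for about $H$ steps. To hide them from a local rule, one step suffices. The second construction uses $H$ times less occupancy, which turns $C$ into $HC$.

**Remark 1.** Tuning does not avoid these bounds. Suppose one of $M$ rules from the same class is selected using arbitrary information, including the true MDP. The proof uses one prior for all rules in the class, so the probability bound grows by at most a factor $M$.

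**Remark 2.** In the hard instances with $A=2$, the distribution $\mu$ has full support and does not depend on $N$. Rewards read from the data therefore equal $r$ except with probability $2Se^{-N\mu_{\min}}$, where $\mu_{\min}=\min_{s,a}\mu(s,a)$. For large $N$, the burn-in condition of Wang, Xiong and Zou (2024, Theorem 2) also holds. That theorem then gives the minimax rate on these same instances, with a set that is both local and reward-oblivious but lacks containment.

### 3.2 An Optimal Local Set

Let $\delta\in(0,1)$, $L=\log(16S^2A/\delta)$ and $h^2(p,q)=\sum_{s'}(\sqrt{p(s')}-\sqrt{q(s')})^2$. If $N(s,a)=0$, use the whole simplex. Otherwise put $n=N(s,a)$, let $B$ be the support of $\hat P^a_s$, and let $\hat{\mathcal P}^a_s$ consist of all $q\in\Delta(\mathcal S)$ with
$$h^2(q,\hat P^a_s)\le\frac{2(S+L)}n,\qquad \max_{s'}\Big(\sqrt{q(s')}-\sqrt{\hat P^a_s(s')}\Big)^2\le\frac Ln,\qquad q(\mathcal S\setminus B)\le\frac{2|B|L}n.\tag{2}$$
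Each minimization in (1) is then a convex program with $S$ variables and $\mathcal O(S)$ constraints. The last two constraints adapt the set to rows with few likely successors.

**Theorem 3.** *Fix an instance and a comparator with $C^{\pi^*}\le C$. With probability at least $1-\delta$, the set (2) contains $P$ and every $0$-solution has gap*
$$\mathcal O\bigg(\min\bigg\{\sqrt{\frac{(S+L)SCH^3}{N}},\ L^{3/2}\,\mathcal E_{\rm loc}\bigg\}\bigg).$$

### 3.3 An Optimal Reward-Oblivious Set

When $C<1$, all but a fraction $C$ of the comparator's occupancy lies on at most $SC$ states. We exploit this by making the set thin along the value functions of all sparse rewards.

For $\lambda\ge1$, $f\in[0,H]^S$ and $n=N(s,a)\ge1$, let
$$\tau^\lambda_{s,a}(f)=\max\Big\{0,\ \min_{q:\ \chi^2(q\|\hat P^a_s)\le2\lambda/n}qf-\frac{7H\lambda}n\Big\}.$$
Put $\tau^\lambda_{s,a}=0$ if $n=0$. This is a shifted version of the chi-square backup of Wang, Xiong and Zou. It takes values in $[0,H]$ and is 1-Lipschitz in the sup norm. Hence, for any reward $r'$ with values in $[0,1]$, the equation
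$$f(s)=\max_a\{r'(s,a)+\gamma\tau^\lambda_{s,a}(f)\}\tag{3}$$
has a unique solution $f_{r',\lambda}\in[0,H]^S$. The *cut* for $(r',\lambda)$ is the linear constraint
$$q f_{r',\lambda}\ge\tau^\lambda_{s,a}(f_{r',\lambda}),\tag{4}$$
imposed at every $(s,a)$.

Let $\Lambda=\log(64S^2AHN/\delta)$. Let $\mathcal R_j$ be the set of rewards with values in $\{0,1/N,\dots,1\}$ and at most $j$ nonzero entries. Our reward-oblivious set is (2) together with the cuts for $(r',2j\Lambda)$, over all $1\le j\le S$ and $r'\in\mathcal R_j$. If a row becomes empty, its cuts are dropped.

**Theorem 4.** *Fix an instance and a comparator with $C^{\pi^*}\le C$. With probability at least $1-\delta$, this set contains $P$ and every $0$-solution has gap*
$$\mathcal O\bigg(\min\bigg\{\sqrt{\frac{(S+L)SCH^3}{N}},\ \sqrt\Lambda\,\mathcal E_{\rm obl}\bigg\}\bigg).$$

Neither set uses $C$, $\mu$ or $\rho$. The second has exponentially many constraints, so Theorem 4 is only a statistical guarantee. For $C\ge1$, the set (2) is already optimal in both classes.

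### 3.4 Further Comparison with Existing Approaches

Some restriction on the rule is necessary for any lower bound above $N_0$. The next statement is essentially the guarantee of Li et al. (2024), expressed through an uncertainty set.

**Proposition 1.** *Add to (2) the single cut for $(r,\Lambda)$, where $r$ is the true reward. If $C^{\pi^*}\le C$, then with probability at least $1-\delta$ the set contains $P$ and every $0$-solution has gap $\mathcal O(\sqrt{SCH^3\Lambda/N})$.*

Table 1 converts the theorems into sample complexities. It assumes that $\delta\le1/2$, that $\min\{S,SC\}$ exceeds a universal constant, and that $\epsilon\le cH$.

| Uncertainty set | Containment | Sample complexity |
|---|---|---|
| Total variation ball (Wang, Xiong and Zou) | yes | $\tilde{\mathcal O}(N_0\,SH)$ |
| Chi-square ball (Wang, Xiong and Zou) | no | $\tilde{\mathcal O}(N_0)$ plus burn-in |
| **Best local set**, for $\epsilon\le c\kappa H$ | yes | $\tilde\Theta(N_0\,S\min\{1,HC\})$ |
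| **Best reward-oblivious set** | yes | $\tilde\Theta(N_0\,S\min\{1,C\})$ |
| Best unrestricted set | yes | $\tilde\Theta(N_0)$ |

*Table 1: Sample complexity relative to $N_0=SCH^3/\epsilon^2$.*

Once $\epsilon$ exceeds a constant multiple of $L^{3/2}H^2C$, local rules match reward-oblivious ones up to logarithms. If $\log(A/\delta)\le S$, the bounds match up to universal constants for local rules with $C\ge1/H$, and for reward-oblivious rules with $C\ge1$.

## 4 Conclusion

We determined the cost of requiring a local or reward-oblivious uncertainty set to contain the true kernel. For $C\ge1$, the confidence-set guarantee of Wang, Xiong and Zou can be improved by one horizon factor and, apart from logarithms, no further. For smaller $C$, the two classes separate by up to a factor $H$.

We have not determined the logarithmic factors for small $C$, or whether the rate of Theorem 4 is attainable in polynomial time. Our lower bound for non-rectangular sets is proved for the clipped coefficient only.

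## A Notations

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. The lemmas used below are proved in Appendix D.

For the upper bounds, fix the comparator. Write $d=d^{\pi^*}$ for its state occupancy. Let $P_s$, $n_s$ and $r(s)$ be the row, count and reward at $(s,\pi^*(s))$. Define
$$\langle f\rangle=\sum_sd(s)f(s),\qquad (Df)(s)=f(s)-\gamma P_sf,\qquad \mathcal V(f)=\sum_sd(s)\operatorname{Var}_{P_s}(f),$$
$$\omega_s(\lambda)=\min\{1,\lambda/n_s\},\qquad \xi(\lambda)=\sqrt{H\lambda SC/N},$$
with $\lambda/0=\infty$. The flow equation $d=(1-\gamma)\rho+\gamma\sum_sd(s)P_s$ gives $\langle Df\rangle=\rho f/H$. Also $V^{\pi^*}_P(\rho)=H\langle r\rangle$.

Call $s$ *heavy* if $d(s)\ge1/S$ and *light* otherwise. Denote the two sets by $\mathcal S_h$ and $\mathcal S_l$. Concentrability gives $\sum_s\min\{d(s),1/S\}\le C$, so
$$1\le|\mathcal S_h|\le SC,\qquad d(\mathcal S_l)\le C.\tag{5}$$

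## B Proofs of Section 3.1

We prove Theorems 1 and 2 together.

**Part 1: the instances.** Fix integers $k,m\ge1$, and numbers $0<p\le1/H$ and $0<\beta\le1/2$. Put $G=\gamma H/2$. An instance is indexed by $\theta=(\theta_1,\dots,\theta_k)\in(\{\pm1\}^m)^k$ and $v\in\{\pm1\}^m$. Its states are:

- roots $o_1,\dots,o_k$, on which $\rho$ is uniform;
- leaves $(j,\zeta)$, for $1\le j\le m$ and $\zeta=\pm1$;
- absorbing sinks $z_0$ and $z_1$, with rewards $1/2$ and $1$;
- unreachable absorbing states with reward $1/2$, which bring the total to $S$.

There are two actions, *safe* and *risky*, which differ only at roots. Any further actions are copies of safe.

At $o_i$, safe has reward $1/2$ and stays at $o_i$. Risky has reward
$$\frac12-\frac{\gamma pG}2\Big(1-\frac\beta4\Big)\in\Big[\frac14,\frac12\Big].$$
It stays with probability $1-p$, and moves to $(j,\zeta)$ with probability $p(1+\beta\zeta\theta_{ij})/(2m)$.

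Call $(j,\zeta)$ *good* if $\zeta=v_j$. The leaves take one of two forms.

- **Type I, used against reward-oblivious rules.** Leaves are absorbing. Their reward is $(1+\gamma)/2$ if good and $1/2$ otherwise. Only the reward depends on $v$.
- **Type II, used against local rules.** Leaves have reward $1/2$. They move to $z_1$ if good and to $z_0$ otherwise. Only the transitions out of leaves depend on $v$.

In both types a good leaf has value $H/2+G$, and every other leaf has value $H/2$. Write $P_\theta$ for the kernel, suppressing $v$.

We use four parameter choices. Each satisfies $k+2m+2\le S$ and $m\ge\min\{S,SC\}/16$.

| Case | Type | $k$ | $m$ | $p$ |
|---|---|---|---|---|
| (a) | I | $1$ | $\lfloor\min\{S,SC\}/8\rfloor$ | $1/H$ |
| (b) | II | $1$ | $\lfloor\min\{S,SC\}/8\rfloor$ | $1/H$ |
| (c) | II | $1$ | $\lfloor S/8\rfloor$ | $\kappa/(8H)$ |
| (d) | I or II | $\lfloor S/4\rfloor$ | $\lfloor S/8\rfloor$ | $1/H$ |

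**Part 2: the data distribution.** Every policy satisfies $d^\pi(s)\le w(s)$, where $w$ equals $1/k$ on roots, $1$ on sinks, $1/m$ on Type I leaves, $p/m$ on Type II leaves, and $0$ elsewhere.

In cases (a)–(c), give each of the two actions at $s$ the mass $\min\{w(s),1/S\}/C$. The root and sinks receive $6/(SC)\le1/4$ in total. The leaves receive at most $4m/(SC)\le1/2$ in (a) and (b), and at most $4p/C\le1/2$ in (c).

In case (d), give each of the two actions the mass $w(s)/C$. The total is at most $10/C\le3/4$.

Spread the remaining mass uniformly over non-root pairs. The resulting $\mu$ does not depend on $\theta$, $v$ or $N$. Every deterministic policy using only safe and risky has clipped coefficient at most $C$, and in (d) also unclipped coefficient at most $C$. Some such policy is optimal.

Each pair $(o_i,\text{risky})$ has mass $\nu$, where $\nu=1/(SC)$ in (a)–(c) and $\nu=1/(kC)$ in (d). Set
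$$\beta=\min\Big\{\frac12,\sqrt{\frac m{32N\nu p}}\Big\},\qquad \alpha=\frac{\gamma pG\beta}{16},\qquad \epsilon_0=\frac{\alpha H}5=\frac{\gamma^2pH^2\beta}{160}.$$
Then
$$\epsilon_0\asymp\min\Big\{pH^2,\ \sqrt{\frac{pH^4m}{N\nu}}\Big\}.$$
This is of order $\mathcal E_{\rm obl}$ in (a) and (b), of order $\min\{\kappa H,\Phi(\kappa)\}$ in (c), and of order $\min\{H,\Phi(1)\}$ in (d).

For Theorem 1, use (a) against reward-oblivious rules. Against local rules, use whichever of (b) and (c) has the larger $\epsilon_0$. For Theorem 2, use (d).

Draw $\theta$ and $v$ independently and uniformly. It suffices to prove
$$\mathbb P(\mathcal G_{\epsilon_0})\le3k\,e^{-m/128},\tag{6}$$
because some fixed $(\theta,v)$ then satisfies the same bound, and $\mathcal G_\epsilon\subseteq\mathcal G_{\epsilon_0}$ for $\epsilon\le\epsilon_0$.

**Part 3: values of policies.** Safe has reward at least $1/2$ in every state. Therefore, for any uncertainty set,
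$$J(\text{always safe})\ge H/2.\tag{7}$$

Put $t_i=\theta_i^\top v/m$. Under $P_\theta$, risky moves from $o_i$ to a good leaf with probability $p(1+\beta t_i)/2$. Its advantage relative to the always-safe policy is thus
$$\frac{\gamma pG}2(1+\beta t_i)-\frac{\gamma pG}2\Big(1-\frac\beta4\Big)=8\alpha\Big(t_i+\frac14\Big).$$
All other advantages vanish.

Let $T_i(\pi)$ be the expected discounted number of risky actions taken at $o_i$, starting from $o_i$. It does not depend on $\theta$, because the exit probability is always $p$ and a root is never re-entered. The performance difference identity gives, for every policy,
$$V^\pi_{P_\theta}(\rho)=\frac H2+\frac{8\alpha}k\sum_{i}\Big(t_i+\frac14\Big)T_i(\pi).\tag{8}$$
The always-risky policy maximizes each $T_i$, with value $1/(1-\gamma+\gamma p)\ge H/2$.

**Part 4: containment forces an adverse kernel.** In case (a), define $U_1=\{\theta':P_{\theta'}\in\hat{\mathcal P}\}$. In the other cases the set is rectangular. There, let $U_i\subseteq\{\pm1\}^m$ consist of the sign vectors whose risky row at $o_i$ lies in $\hat{\mathcal P}^{\rm risky}_{o_i}$. Two facts follow from the construction.

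1. Each $U_i$ is independent of $v$. In Type I, the rule does not see the reward. In Type II, the set at $o_i$ does not see transitions out of leaves.
2. If $P_\theta\in\hat{\mathcal P}$, then $\theta_i\in U_i$ for all $i$, and $P_{\theta'}\in\hat{\mathcal P}$ for every $\theta'\in\prod_iU_i$.

Call $U_i$ *small* if $|U_i|\le2^me^{-m/16}$. For each $i$ we exclude three events.

*First event: $U_i$ is small and contains $\theta_i$.* Let $\mathbb P_0$ be the same experiment, except that successors of $(o_i,\text{risky})$ are drawn from the unperturbed row, which gives each leaf probability $p/(2m)$. Under $\mathbb P_0$, the vector $\theta_i$ is independent of $U_i$. So the event has $\mathbb P_0$-probability at most $e^{-m/16}$.

The chi-square divergence of the perturbed row from the unperturbed one is $p\beta^2$. Hence
$$\mathbb E_0\Big[\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2\Big]=(1+\nu p\beta^2)^N\le e^{m/32}.$$
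By Cauchy–Schwarz, the event has $\mathbb P$-probability at most $e^{-m/64}$.

*Second event: $U_i$ is not small, and $u^\top v>-3m/8$ for all $u\in U_i$.* Then $-v$ is at Hamming distance more than $5m/16$ from $U_i$. By fact 1 and Lemma 1, this has probability at most $e^{m/16-25m/256}=e^{-9m/256}$.

*Third event: $t_i<-1/8$.* By Hoeffding's inequality, this has probability at most $e^{-m/128}$.

The union of these events over all $i$ has probability at most $3ke^{-m/128}$.

**Part 5: conclusion.** Suppose none of these events occurs and $P_\theta\in\hat{\mathcal P}$. Then no $U_i$ is small. So each $U_i$ contains some $\theta_i'$ with $\theta_i'^\top v\le-3m/8$, and $P_{\theta'}\in\hat{\mathcal P}$ by fact 2.

Let $\pi$ be an $\epsilon_0$-solution and put $T=k^{-1}\sum_iT_i(\pi)$. By (7), and by (8) applied to $\theta'$,
$$\frac H2-\epsilon_0\le J(\pi)\le V^\pi_{P_{\theta'}}(\rho)\le\frac H2-\alpha T.$$
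Hence $T\le H/5$. Under the true kernel, every $t_i\ge-1/8$. By (8), the always-risky policy beats $\pi$ by at least $\alpha(H/2-H/5)>\epsilon_0$. Thus $\mathcal G_{\epsilon_0}$ fails, which proves (6). ∎

## C Proofs of Sections 3.2–3.4

Put $\ell_s=P_s(\mathcal S_l)$. We work on the events of Lemmas 2 and 5. We also require that, for every $s$, at most $2n_s\ell_s+L$ of the samples at $(s,\pi^*(s))$ land in $\mathcal S_l$. By (F1) in Appendix D, this last event fails with probability at most $Se^{-L}\le\delta/16$. The three events together fail with probability at most $7\delta/16$.

Consider any rectangular set that contains $P$ and whose rows satisfy (2). Let $\hat V$ solve (1), and define
$$b(s)=P_s\hat V-\min_{q\in\hat{\mathcal P}^{\pi^*(s)}_s}q\hat V\in[0,H],\qquad E=H\langle r\rangle-\rho\hat V.$$
Equation (1) gives $D\hat V\ge r-b$. Every $0$-solution satisfies $V^\pi_P(\rho)\ge J(\pi)\ge\rho\hat V$. With Lemma 4(ii), this gives
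$$\text{gap}\le E\le H\min\{1,\langle b\rangle\}.\tag{9}$$
The first constraint in (2), the triangle inequality and $h^2\le2$ give
$$h^2(P_s,q)\le8\,\omega_s(S+L)\qquad\text{for all }q\in\hat{\mathcal P}^{\pi^*(s)}_s.\tag{10}$$
By Lemma 3, Lemma 4(iii) applies with $\lambda=S+L$ and $y=0$. Together with (9), it yields
$$E\lesssim H\,\xi(S+L)=\sqrt{(S+L)SCH^3/N}.\tag{11}$$

### C.1 Proof of Theorem 3

Containment is Lemma 5, and the first bound is (11). If $C\ge1/H$, then $\mathcal E_{\rm loc}=\min\{H,\Phi(1)\}$, so the second bound follows from (11) and $E\le H$. Assume from now on that $C<1/H$.

Fix $s$ with $n=n_s\ge1$. Let $B$ be its set of observed successors, and put $K=|B\cap\mathcal S_l|$ and $\ell=\ell_s$. Let $q$ attain the minimum in $b(s)$. Both $q$ and $P_s$ satisfy (2), so
$$|q(s')-P_s(s')|\le4\sqrt{\frac{P_s(s')L}n}+\frac{4L}n,\qquad \sum_{s'\notin B}|q(s')-P_s(s')|\le\frac{4|B|L}n.$$
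Write
$$b(s)=\sum_{s'}\big(P_s(s')-q(s')\big)\big(\hat V(s')-P_s\hat V\big).$$
Apply Cauchy–Schwarz separately on $B\cap\mathcal S_h$ and on $B\cap\mathcal S_l$. Using (5),
$$b(s)\le4\sqrt{\frac{SCL\operatorname{Var}_{P_s}(\hat V)}n}+4H\sqrt{\frac{K\ell L}n}+\frac{8H(SC+K)L}n.\tag{12}$$

Let $\phi_s=\sqrt{\ell_s\min\{\ell_s,S/n_s\}}$. Since $K\le\min\{S,2n\ell+L\}$,
$$\frac Kn\le2\min\Big\{\ell,\frac Sn\Big\}+\frac Ln\le2\phi_s+\frac Ln,\qquad \sqrt{\frac{K\ell}n}\le\sqrt2\,\phi_s+\sqrt{\frac{\ell L}n}.$$
Also $\sqrt{\ell/n}\le\phi_s+1/n$, as one checks separately for $\ell\ge1/n$ and $\ell<1/n$. Substitute these into (12). With $\lambda=SCL^2\ge L$, we get
$$b(s)\lesssim\sqrt{\omega_s(\lambda)\operatorname{Var}_{P_s}(\hat V)}+H\omega_s(\lambda)+HL\phi_s.\tag{13}$$
When $n_s<\lambda$, including $n_s=0$, inequality (13) holds simply because $b(s)\le H$.

The flow equation and (5) give $\langle\ell\rangle\le d(\mathcal S_l)/\gamma\le2C$. Moreover $\phi_s\le\min\{\ell_s,\sqrt{\ell_s\,\omega_s(SL)}\}$. By Cauchy–Schwarz and Lemma 2,
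$$\langle\phi\rangle\lesssim\min\Big\{C,\sqrt{S^2C^2L/N}\Big\}.$$
Here $H\xi(\lambda)=L\Phi(C)$ and $\kappa=HC$. Lemma 4(iii), (9) and (13) now give
$$E\lesssim\min\{H,L\Phi(C)\}+L^{3/2}\min\{\kappa H,\Phi(\kappa)\}\lesssim L^{3/2}\mathcal E_{\rm loc}.\qquad∎$$

### C.2 Proof of Theorem 4

**Part 1: containment.** We have $|\mathcal R_j|\le(2SAN)^j$. So Lemma 6 holds for all the pairs $(r',2j\Lambda)$, except with probability at most
$$\sum_{j\ge1}(2SAN)^j\cdot8SAHN\,e^{-2j\Lambda}\le\frac\delta8.$$
On this event $P$ satisfies every cut. Containment follows, and so does (11). This settles the case $C\ge1$.

Let $C<1$ and put $\xi=\xi(2SC\Lambda)$, so that $H\xi=\sqrt{2\Lambda}\,\Phi(C)$. It remains to show $E\lesssim H\xi$. We may assume $\xi\le1$ and $E>0$.

**Part 2: a sparse reference.** Let $j=|\mathcal S_h|\le SC$. Define $r'\in\mathcal R_j$ by rounding $r$ down to the grid at the pairs $(s,\pi^*(s))$ with $s$ heavy, and setting all other entries to zero. Then $r'\le r$, and by (5),
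$$\langle r-r'\rangle\le C+1/N\le C+\xi.$$
Put $f=f_{r',2j\Lambda}$ and $b'(s)=P_sf-\tau^{2j\Lambda}_{s,\pi^*(s)}(f)\ge0$. Equation (3) gives $Df\ge r'-b'$. Lemmas 6 and 4(iii) then give $\langle b'\rangle\lesssim\xi$.

By the cut (4) and $r\ge r'$, the operator on the right of (1) maps $f$ to a vector at least $f$. Iterating this monotone operator shows that $\hat V\ge f$. By Lemma 4(ii),
$$E\le H\langle r\rangle-\rho f\le H\langle r-r'\rangle+H\langle b'\rangle\lesssim H(C+\xi).$$
This finishes the proof if $\xi\ge C$.

**Part 3: the remainder has small variance.** Suppose $\xi<C$. Put $g=\hat V-f\in[0,H]^S$ and $\psi=D\hat V-r+b\ge0$. Since $E>0$,
$$\langle\psi\rangle=\langle b\rangle-E/H\le\langle b\rangle.$$
Furthermore $Dg\le(r-r')+\psi+b'$, and the right side is nonnegative. Lemma 4(i) therefore gives
$$\mathcal V(g)\lesssim H\big(C+\langle b\rangle\big).\tag{14}$$

Let $q$ attain the minimum in $b(s)$. By the cut, $(P_s-q)f\le b'(s)$. Bound $(P_s-q)g$ by Lemma 3 and (10), using $S+L\le2S\Lambda$. This gives
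$$b(s)\lesssim b'(s)+\sqrt{\omega_s(2S\Lambda)\operatorname{Var}_{P_s}(g)}+H\omega_s(2S\Lambda).$$
By Lemma 2, $\langle\omega(2S\Lambda)\rangle\le16\xi^2/(HC)$. Average over $d$, and use Cauchy–Schwarz and (14):
$$\langle b\rangle\lesssim\xi+\sqrt{\frac{\xi^2}C\big(C+\langle b\rangle\big)}+\frac{\xi^2}C.$$
The AM–GM inequality absorbs $\langle b\rangle$ into the left side. Hence $\langle b\rangle\lesssim\xi+\xi^2/C\le2\xi$, and (9) completes the proof. ∎

### C.3 Proof of Proposition 1

Lemma 6 for $(r,\Lambda)$ fails with probability at most $\delta/8$. Otherwise $P$ satisfies the cut. As in Part 2 above, $\hat V\ge f_{r,\Lambda}$. Apply Lemma 4(ii) and (iii) to $f_{r,\Lambda}$, with $r'=r$ and the bound of Lemma 6. Together with $E\le H$, this gives $E\lesssim H\xi(\Lambda)$. ∎

## D Auxiliary Lemmas

We use three known concentration results. Here $\hat p$ is the empirical law of $n$ independent draws from $p\in\Delta(\mathcal S)$. For rows of $\hat P$, these results are applied conditionally on the list of pairs $(s_i,a_i)$.

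- **(F1)** (Chernoff bounds.) A sum $X$ of independent $[0,1]$ variables satisfies $\mathbb P(X\ge2\mathbb EX+\lambda)\le e^{-\lambda}$ and $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$. The binary relative entropy satisfies $\mathbb P\big(\mathrm{kl}(\hat p(s')\|p(s'))>\lambda/n\big)\le2e^{-\lambda}$.
- **(F2)** (Agrawal, 2020.) For $0\le t<n$, $\ \mathbb E\exp\big(t\,\mathrm{KL}(\hat p\|p)\big)\le(1-t/n)^{-(S-1)}$.
- **(F3)** (Audibert et al., 2009, Theorem 1.) For fixed $g\in[0,H]^S$, with probability at least $1-3e^{-\lambda}$,
$$|\hat pg-pg|\le\sqrt{2\lambda\operatorname{Var}_{\hat p}(g)/n}+3H\lambda/n.$$

**Lemma 1.** *If $U,W\subseteq\{\pm1\}^m$ are at Hamming distance at least $t$, their uniform measures have product at most $e^{-t^2/m}$.*

*Proof.* Let $e$ be the mean distance from a uniform point to $U$. By the bounded differences inequality, the two measures are at most $\exp(-2e^2/m)$ and $\exp(-2(t-e)_+^2/m)$. Finally, $e^2+(t-e)_+^2\ge t^2/2$. ∎

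**Lemma 2.** *With probability at least $1-\delta/16$, for all $\lambda\ge L$,*
$$\langle\omega(\lambda)\rangle\le16\lambda SC/N=16\,\xi(\lambda)^2/H.$$

*Proof.* Write $\mu_s=\mu(s,\pi^*(s))$. By (F1), except with probability $Se^{-L}\le\delta/16$, we have $n_s\ge N\mu_s/2$ whenever $N\mu_s\ge8L$. On this event $\omega_s(\lambda)\le8\lambda/(N\mu_s)$ for every $s$, since the right side exceeds $1$ when $N\mu_s<8L$. Now sum the inequality $d(s)/\mu_s\le C(1+Sd(s))$ over the states with $d(s)>0$. ∎

**Lemma 3.** *For $p,q\in\Delta(\mathcal S)$ and $f\in[0,H]^S$,*
$$|pf-qf|\le2h(p,q)\sqrt{\operatorname{Var}_p(f)}+Hh^2(p,q).$$

*Proof.* With $e=\sqrt q-\sqrt p$, we have $q-p=2\sqrt p\,e+e^2$ entrywise. Take the inner product with $f-pf$ and apply Cauchy–Schwarz to the first term. ∎

**Lemma 4.** *Let $f\in[0,H]^S$.*

*(i) $\mathcal V(f)\le8H\langle(Df)_+\rangle$.*

*(ii) If $Df\ge r'-b$ for nonnegative vectors $r'$ and $b$, then $H\langle r'\rangle-\rho f\le H\langle b\rangle$.*

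*(iii) Assume the hypothesis of (ii) and the event of Lemma 2. Suppose that, for some $\lambda\ge L$, some $y\ge0$ and all $s$,*
$$b(s)\lesssim\sqrt{\omega_s(\lambda)\operatorname{Var}_{P_s}(f)}+H\omega_s(\lambda)+y(s).$$
*Then $\langle b\rangle\lesssim\xi(\lambda)+\xi(\lambda)^2+\langle y\rangle$.*

*Proof.* (i) For each $s$,
$$\gamma^2\operatorname{Var}_{P_s}(f)\le\gamma P_s(f^2)-(\gamma P_sf)^2\le-D(f^2)(s)+2H(Df)_+(s).$$
Average over $d$, and use $\langle D(f^2)\rangle=\rho(f^2)/H\ge0$ and $\gamma\ge1/2$.

(ii) Average the hypothesis and use $\langle Df\rangle=\rho f/H$.

(iii) We have $\langle(Df)_+\rangle=\langle Df\rangle+\langle(Df)_-\rangle\le1+\langle b\rangle$. So (i), Cauchy–Schwarz and Lemma 2 give
$$\langle b\rangle\lesssim\xi(\lambda)\sqrt{1+\langle b\rangle}+\xi(\lambda)^2+\langle y\rangle.$$
The AM–GM inequality finishes the proof. ∎

**Lemma 5.** *With probability at least $1-5\delta/16$, every row $P^a_s$ with $N(s,a)\ge1$ satisfies (2).*

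*Proof.* Recall that $h^2\le\mathrm{KL}$, and fix a row. By (F2) with $t=n/2$, the first constraint fails with probability at most $2^{S-1}e^{-(S+L)}\le e^{-L}$. By (F1), the second fails with probability at most $2Se^{-L}$.

For the third, fix a set of $j\ge1$ states whose complement has true mass above $2jL/n$. It equals the observed support with probability at most $e^{-2jL}$. Summing over all such sets gives at most $\sum_{j\ge1}S^je^{-2jL}\le2e^{-L}$.

The total over all rows is at most $SA(2S+3)e^{-L}\le5\delta/16$. ∎

**Lemma 6.** *Fix a non-random reward $r'$ and $\lambda\ge1$, and let $f=f_{r',\lambda}$. With probability at least $1-8SAHNe^{-\lambda}$, for every $(s,a)$,*
$$0\le P^a_sf-\tau^\lambda_{s,a}(f)\lesssim\sqrt{\omega\operatorname{Var}_{P^a_s}(f)}+H\omega,\qquad\text{where }\omega=\min\{1,\lambda/N(s,a)\}.$$

*Proof.* The claim is trivial if $N(s,a)=0$. Otherwise write $n=N(s,a)$, $p=P^a_s$, $\hat p=\hat P^a_s$, $R=2\lambda/n$ and $\sigma(g)=\min\{qg:\chi^2(q\|\hat p)\le R\}$.

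**Part 1: a fixed function.** Let $g\in[0,H]^S$ and $\hat v=\operatorname{Var}_{\hat p}(g)$. As in Duchi and Namkoong (2019),
$$\hat pg-\sqrt{R\hat v}\le\sigma(g)\le\hat pg-\sqrt{R\hat v}+HR.$$
The left inequality is Cauchy–Schwarz. For the right one, take $q=\hat p$ if $\hat v\le H^2R$. Otherwise take $q=\hat p\cdot\big(1-\sqrt{R/\hat v}\,(g-\hat pg)\big)$, which is a distribution with divergence $R$.

By (F1) applied to $(g-pg)^2/H^2$, we have $\hat v\le2\operatorname{Var}_p(g)+H^2\lambda/n$ except with probability $e^{-\lambda}$. Combine this with (F3). Except with probability $4e^{-\lambda}$,
$$-\frac{5H\lambda}n\le pg-\sigma(g)\lesssim\sqrt{\frac{\lambda\operatorname{Var}_p(g)}n}+\frac{H\lambda}n.\tag{15}$$

**Part 2: the fixed point.** For $u\in[0,H]$, let $f^u$ solve (3) with the single term $\tau^\lambda_{s,a}$ replaced by the constant $u$. Given the list of pairs, $f^u$ is independent of $\hat p$. Contraction gives $\|f^u-f^{u'}\|_\infty\le H|u-u'|$. Uniqueness of the fixed point gives $f=f^{u^*}$ for $u^*=\tau^\lambda_{s,a}(f)$.

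Apply (15) to $f^u$ for every multiple $u$ of $1/N$ in $[0,H]$. There are at most $2HN$ such points, and one of them satisfies $\|f-f^u\|_\infty\le H/N\le H\lambda/n$. The maps $g\mapsto pg$, $g\mapsto\sigma(g)$ and $g\mapsto\sqrt{\operatorname{Var}_p(g)}$ are all 1-Lipschitz in the sup norm. So (15) holds for $f$, with $5$ replaced by $7$.

Since $pf\ge0$, this gives $\tau^\lambda_{s,a}(f)\le pf$. It also gives the stated upper bound when $n\ge\lambda$. When $n<\lambda$, that bound follows from $pf-\tau^\lambda_{s,a}(f)\le H$. A union bound over the $SA$ pairs completes the proof. ∎
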